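# OPTIMAL SMOOTHING FOR CONTROL OF THE WAVE EQUATION ON LIPSCHITZ POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kröner, Kunisch and Vexler derive superlinear convergence of semismooth Newton methods for the wave equation from an $L^r$ bound on the adjoint state. We determine the largest possible $r$ on every bounded Lipschitz polyhedron in $\mathbb R^n$, $n\ge3$, for square integrable targets. It is $2(n+1)/(n-2)$ for distributed control and $2n/(n-2)$ for Neumann control. For $n\geq2$, optimal Neumann controls belong to $H^{3/4}$ if the control bounds do, and $3/4$ is optimal on every such polyhedron. The proofs rest on an extension theorem: waves in a polyhedron are restrictions of functions in the wave-Sobolev space $X^{1,b}(\mathbb R^{1+n})$ for every $b<1/2$. This fails in general for $b>1/2$.

**Key words.** wave equation, optimal control, polyhedral domains, trace regularity, Strichartz estimates, semismooth Newton methods

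**AMS subject classifications.** 35L05, 35B65, 49J20, 49M15

## 1. Introduction

We study how far the smoothing and regularity results of Kröner, Kunisch and Vexler [11] can be improved on polyhedral domains.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a *Lipschitz polyhedron*: a bounded domain which is locally a Lipschitz epigraph and whose boundary $\Gamma$ lies in finitely many hyperplanes. All convex polytopes are included. Set $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The control problem is

$$\text{Minimize}\quad \mathcal G(y)+\frac\alpha2\|u\|^2_{L^2(\omega)},\qquad y=S(u),\quad u_a\le u\le u_b, \tag{1.1}$$

with $\alpha>0$ and a continuous convex quadratic functional $\mathcal G$ on $L^2(Q)$. For distributed control, $\omega=Q$ and the state solves $y_{tt}-\Delta y=u$, $y|_\Sigma=0$. For Neumann control, $\omega=\Sigma$ and the state solves $y_{tt}-\Delta y=f$, $\partial_ny=u$. The data $f\in L^1(0,T;L^2(\Omega))$ and the initial values, of finite energy, are fixed.

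The adjoint state solves

$$p_{tt}-\Delta p=g\ \text{ in }Q,\qquad p(T)=p_t(T)=0, \tag{1.2}$$

with $g=-\mathcal G'(S(u))$ and the corresponding homogeneous boundary condition. The convergence theory of [11] requires the affine operator $q(u)=p|_\omega$ to map $L^2(\omega)$ into $L^r(\omega)$ for some $r>2$. The results compare as follows.

| | In [11] | Here |
|---|---|---|
| $r$, distributed control, $n\ge3$ | $2n/(n-2)$ | $2(n+1)/(n-2)$ |
| $r$, Neumann control, $n\ge3$ | below $2n/(n-1)$ | $2n/(n-2)$ |
| Optimal Neumann control, bounds in the same space | $H^{1/2}(\Sigma)$ | $H^{3/4}(\Sigma)$ |
| State for a Neumann control in $L^2(\Sigma)$ | $C([0,T];H^{1/2})$ | $C([0,T];H^{3/4})$ |

We show by examples that no exponent in the last column can be raised on any Lipschitz polyhedron, if targets in $L^2(Q)$ are allowed. Domains with curved $C^2$ boundary, which [11] also admits, are not treated.

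For Neumann problems, Lasiecka and Triggiani obtained the exponent $3/4-\varepsilon$ on parallelepipeds [12] and the sharp trace exponent $3/4$ on a half-space [13]. Tataru [19] proved $2/3$ for general smooth boundaries and $3/4$ for flat ones. Christianson and Toth [7] bounded Neumann eigenfunctions by $\lambda^{1/4+\varepsilon}$ in $L^2$ of flat sides of certain convex planar domains, up to the corners. They report that Blair removed the $\varepsilon$ for polygons, using [3]. Theorem 3.2 below gives $\lambda^{1/4}$ in every dimension.

The exponents $r$ come from Strichartz estimates. These are known on polygons [2] and on cones over closed smooth manifolds [22]. For smooth boundaries they hold in a restricted range [4, 5], and losses do occur [9]. For $n\geq3$ the cross-section at a vertex of a polyhedron is itself singular, and we know of no earlier sharp trace or Strichartz estimates for general polyhedra. Our approach is an induction on the dimension which needs no description of diffracted waves. Its use of local energy decay to control cutoff errors follows an idea of Staffilani and Tataru [17].

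Section 2 contains the extension theorem for the Helmholtz equation. Section 3 derives the estimates for waves, Section 4 applies them to (1.1), and Section 5 gives the examples.

## 2. The Helmholtz equation on polyhedral cones

We write $\|\cdot\|$ for $L^2$ norms, $\langle s\rangle=1+|s|$, and $c$ for generic constants. On a Lipschitz domain $D$, let $V=H^1_0(D)$ or $V=H^1(D)$, and let $\Delta_D$ be the Laplacian with form domain $V$. Unless stated otherwise, both boundary conditions are allowed.

A *polyhedral cone* $C\subset\mathbb R^m$ is either $\mathbb R^m$, or a rotated epigraph of a positively homogeneous Lipschitz function whose graph lies in finitely many hyperplanes through $0$.

Let $D$ be $\Omega$ or a polyhedral cone, and let $z\in\overline D$. A small ball about $z$ meets only those boundary hyperplanes which contain $z$. They cut it into conical cells, each inside or outside $D$. Thus $D$ agrees in this ball with $z+C_z$ for a polyhedral cone $C_z$.

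An *adapted cutoff* is a smooth function $\chi$, supported in that ball, radial about $z$ and equal to $1$ near $z$. Since $\partial_n\chi=0$ on the boundary, $w\in\operatorname{dom}\Delta_D$ implies $\chi w\in\operatorname{dom}\Delta_{z+C_z}$, with the usual product rule.

If $D$ is a cone and $z\ne0$, the hyperplanes through $z$ contain the line $\mathbb Rz$. After a rotation,

$$C_z=\mathbb R\times C' \tag{2.1}$$

with a polyhedral cone $C'\subset\mathbb R^{m-1}$. Indeed, the Lipschitz property means that $C_z+K\subset C_z$ for an open cone $K$, and this survives projection.

Fix $0<b<1/2$. For $\Lambda\in\mathbb R$ and $\eta>0$ put $P(\xi)=\big||\xi|^2-\Lambda\big|$ and

$$N_{\Lambda,\eta}(w)=\|w\|+\eta^{-1}\|(\Delta+\Lambda)w\|,$$

$$\|v\|_{\Lambda,\eta}=\|W_{\Lambda,\eta}\hat v\|,\qquad W_{\Lambda,\eta}=\Big(1+\frac P\eta\Big)^b\Big(1+\frac P{\eta+\Lambda_+}\Big)^{(1-b)/2}.$$

**THEOREM 2.1.** *Let $C\subset\mathbb R^m$ be a polyhedral cone. There are linear operators $E_{\Lambda,\eta}$ which extend each $w\in\operatorname{dom}\Delta_C$ to $\mathbb R^m$ and satisfy*

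$$\|E_{\Lambda,\eta}w\|_{\Lambda,\eta}\le c\,N_{\Lambda,\eta}(w),$$

*where $c$ depends only on $C$ and $b$.*

Changing $\Lambda$ by at most $\eta$ changes both norms by bounded factors. We may therefore take $E_{\Lambda,\eta}$ piecewise constant in $\Lambda$, which settles measurability below. The proof uses three lemmas. The first is Savaré's translation argument [16].

**LEMMA 2.2.** *Every $w\in\operatorname{dom}\Delta_C$ has an extension $v$, linear in $w$, with $\|v\|\le c\|w\|$ and $\|v\|_{H^{1+b}}\le c(\|w\|+\|\Delta w\|)$.*

*Proof.* Let $K$ be an open convex cone with $C+K\subset C$, and let $h\in K$. In the Neumann case put $w_h=w(\cdot+h)$. In the Dirichlet case extend $w$ by zero and put $w_h=w(\cdot-h)$. Then $w_h\in V$ and $\|\nabla w_h\|\le\|\nabla w\|$, so

$$\|\nabla(w_h-w)\|^2\le2\operatorname{Re}(\Delta w,w_h-w)\le2|h|\,\|\Delta w\|\,\|\nabla w\|.$$

For $x,x'\in C$, compare $\nabla w(x)$ and $\nabla w(x')$ through a ball in $(x+K)\cap(x'+K)$ whose radius and distance from both points are comparable to $|x-x'|$. This bounds the squared $H^b(C)$ seminorm of $\nabla w$ by

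$$c\int_K\|\nabla w(\cdot+h)-\nabla w\|^2\,|h|^{-m-2b}\,dh.$$

Since $0<2b<1$, we get $\|w\|_{H^{1+b}(C)}\le c(\|w\|+\|\Delta w\|)$. Now apply Stein's extension operator. ∎

The second lemma is a Morawetz estimate in the form used by Perthame and Vega [15].

**LEMMA 2.3.** *Let $w\in\operatorname{dom}\Delta_C$, $F=\Delta w+w$ and $e=|w|^2+|\nabla w|^2$. Then*

$$\int_{C\cap B_\varrho}e\le c\varrho\,\|F\|\,(\|w\|+\|F\|),\qquad \varrho\ge1.$$

*Proof.* We may assume that $w$ is real. Put $J=\|F\|(\|w\|+\|F\|)$ and note that $\|\nabla w\|\le c(\|w\|+\|F\|)$.

The flow $\Psi_s$ of $h(x)=x(\varrho^2+|x|^2)^{-1/2}$ maps $C$ onto itself. The function $w$ minimizes $\frac12\|\nabla v\|^2+(\Delta w,v)$ over $V$. Insert $v=w\circ\Psi_s$, change variables in the first term, and differentiate at $s=0$. Using $2(w,h\cdot\nabla w)=-\int w^2\operatorname{div}h$, we find

$$\int_C\nabla w\cdot Dh\,\nabla w=\frac12\int_C(|\nabla w|^2-w^2)\operatorname{div}h-(F,h\cdot\nabla w).$$

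Testing the equation with $\varphi w$ gives

$$\int_C\varphi\,(|\nabla w|^2-w^2)=-\int_Cw\nabla\varphi\cdot\nabla w-(F,\varphi w). \tag{2.2}$$

Take $\varphi=\operatorname{div}h$, so that $|\varphi|\le c$ and $|\nabla\varphi|\le c(\varrho^2+|x|^2)^{-1}$. The matrix $Dh$ is nonnegative, and is at least $1/(c\varrho)$ on $B_{2\varrho}$.

For $R\ge1$ let $Z=\sup_{\varrho\ge R}\varrho^{-1}\int_{C\cap B_\varrho}e$, which is finite. Summing over dyadic annuli yields

$$\varrho^{-1}\int_{C\cap B_{2\varrho}}|\nabla w|^2\le cJ+cZ/\varrho,\qquad\varrho\ge R.$$

Formula (2.2) with the square of a cutoff gives $\int_{C\cap B_\varrho}w^2\le c\int_{C\cap B_{2\varrho}}|\nabla w|^2+c\|F\|^2$. Hence $Z\le cJ+cZ/R$, with $c$ independent of $R$. Fix $R$ large and absorb the last term. Radii between $1$ and $R$ follow by monotonicity. ∎

**LEMMA 2.4.** *Let $0<\eta\le1$. Let $\psi_i$ be smooth functions whose supports have bounded overlap, with $|\psi_i|\le1$ and $|\nabla\psi_i|+|\Delta\psi_i|\le c\eta$. Then*

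$$\Big\|\sum_i\psi_iv_i\Big\|_{1,\eta}^2\le c\sum_i\|v_i\|^2_{1,\eta}.$$

*Proof.* Put $\mu=1+P/\eta$. The estimate is clear with weight $1$ in place of $W_{1,\eta}$. It holds with weight $\mu$ by the product rule, because $\|v\|_{H^1}\le c\|\mu\hat v\|$. Interpolation gives it for $\mu^\theta$, $0\le\theta\le1$. Finally, $W_{1,\eta}$ is comparable to $\mu^b+\eta^{(1-b)/2}\mu^{(1+b)/2}$. ∎

*Proof of Theorem 2.1.* Since $W_{\Lambda,\eta}\le1+P/\eta$, the assertion holds for the whole space. It holds for a half-line by odd or even reflection. Assume it in dimension $m-1$.

*Step 1: products.* Let $C=\mathbb R\times C'$. Take the Fourier transform in $x_1$ and apply $E_{\Lambda-\xi_1^2,\eta}$ on $C'$. Since $W_{\Lambda,\eta}(\xi_1,\xi')\le W_{\Lambda-\xi_1^2,\eta}(\xi')$, Plancherel's theorem proves the assertion. By (2.1), it therefore holds for all cones $C_z$, $z\ne0$, of a general $C\subset\mathbb R^m$.

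*Step 2: $\Lambda\le\eta$.* Dilate so that $\eta=1$. The spectral theorem gives $\|\Delta w\|+\langle\Lambda\rangle\|w\|\le cN_{\Lambda,1}(w)$. Also $W_{\Lambda,1}\le c(\langle\Lambda\rangle+|\xi|^{1+b})$. Apply Lemma 2.2.

*Step 3: $\Lambda>\eta$.* Dilate so that $\Lambda=1$ and $\eta<1$. Put $N=N_{1,\eta}(w)$. With the notation of Lemma 2.3,

$$\|F\|\le\eta N,\qquad\int_Ce\le cN^2,\qquad\int_{C\cap B_\varrho}e\le c\varrho\eta N^2\quad(\varrho\geq1). \tag{2.3}$$

Choose finitely many adapted cutoffs $\chi_i$, supported in $\{1/4<|x|<4\}$, such that the interiors of the sets $\{\chi_i=1\}$ cover $\overline C\cap\{1/2\le|x|\le2\}$. Put $\chi_{ji}=\chi_i(2^{-j}\cdot)$. By dyadic dilation we obtain a partition of unity

$$\psi_*+\sum_{j\ge0}\sum_i\psi_{ji}=1\quad\text{on }\overline C.$$

Here $\psi_*$ is radial and supported in $\overline{B}_1$, $\chi_{ji}=1$ on the support of $\psi_{ji}$, and $|\nabla\psi_{ji}|+|\Delta\psi_{ji}|\le c2^{-j}$.

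Let $\eta_j=\max(\eta,2^{-j})$ and $S_j=C\cap\{2^{j-2}<|x|<2^{j+2}\}$. Step 1 extends $\chi_{ji}w$ from its local cone to a function $v_{ji}$ with

$$\|v_{ji}\|^2_{1,\eta_j}\le c\int_{S_j}\big(e+\eta_j^{-2}|F|^2\big). \tag{2.4}$$

Let $v_*$ extend $\psi_*w$ by Lemma 2.2. Then $v=v_*+\sum\psi_{ji}v_{ji}$ extends $w$. We estimate three groups of terms.

First, $W_{1,\eta}\le c\eta^{-b}\langle\xi\rangle^{1+b}$ and (2.3) give $\|v_*\|_{1,\eta}\le c\eta^{1/2-b}N$.

Second, if $2^j\eta<1$, the right side of (2.4) is at most $c2^j\eta N^2$. Moreover $W_{1,\eta}\le c(2^j\eta)^{-b}W_{1,\eta_j}$. Lemma 2.4 with $\eta_j$ gives

$$\Big\|\sum_i\psi_{ji}v_{ji}\Big\|_{1,\eta}\le c(2^j\eta)^{1/2-b}N.$$

These bounds sum to at most $cN$, because $b<1/2$.

Third, if $2^j\eta\ge1$, then $\eta_j=\eta$. The sets $S_j$ have bounded overlap, so Lemma 2.4, (2.3) and (2.4) bound the sum of all these terms by $cN$. ∎

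**COROLLARY 2.5.** *For $\lambda\ge1$, every $w\in\operatorname{dom}\Delta_\Omega$ has an extension $v$, linear in $w$, with*

$$\big\|(\lambda+|\xi|)\langle|\xi|-\lambda\rangle^b\hat v\big\|\le c\big(\lambda\|w\|+\|(\Delta+\lambda^2)w\|\big).$$

*Proof.* Cover $\overline\Omega$ by finitely many open sets on which adapted cutoffs $\chi_i$ equal $1$. We have $N_{\lambda^2,\lambda}(\chi_iw)\le cN_{\lambda^2,\lambda}(w)$. Extend each $\chi_iw$ by Theorem 2.1 and glue with a subordinate partition of unity, using Lemma 2.4 after dilation by $\lambda$. The weight $\lambda W_{\lambda^2,\lambda}$ is comparable to the stated one. ∎

## 3. On the state and adjoint equations

We omit the interval $(0,T)$ from the notation of Bochner spaces and write $\Box=\partial_t^2-\Delta$ and $A=\sqrt{-\Delta}$. A *wave* is a weak solution $p\in C(V)\cap C^1(L^2(\Omega))$ of $\Box p=g\in L^2(Q)$ with homogeneous boundary condition. We set

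$$\mathcal E(p)=\|p(T)\|_{H^1}+\|p_t(T)\|+\|g\|_{L^2(Q)}.$$

### 3.1. Extension and traces

Let $H^s(\Sigma)=L^2(H^s(\Gamma))\cap H^s(L^2(\Gamma))$. The space $X^{1,b}(\mathbb R^{1+n})$ has the norm $\|\langle|\tau|+|\xi|\rangle\langle|\tau|-|\xi|\rangle^b\hat v\|$.

**THEOREM 3.1.** *For $0<b<1/2$, every wave in a Lipschitz polyhedron is the restriction to $Q$ of a function $v$ with $\|v\|_{X^{1,b}}\le c\,\mathcal E(p)$.*

*Proof.* Continue $p$ to all times with zero source, and multiply by a smooth cutoff equal to $1$ on $[0,T]$. Let $w(\tau)$ be the Fourier transform in time, and let $\lambda=1+\lfloor|\tau|\rfloor$. The energy estimate and Plancherel's theorem give $w(\tau)\in\operatorname{dom}\Delta_\Omega$ almost everywhere, and

$$\int_{\mathbb R}\big(\lambda\|w(\tau)\|+\|(\Delta+\lambda^2)w(\tau)\|\big)^2d\tau\le c\,\mathcal E(p)^2. \tag{3.1}$$

Apply Corollary 2.5 for each $\tau$. ∎

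**THEOREM 3.2.** *Consider the Neumann condition on a Lipschitz polyhedron.*

(i) *For $\lambda\ge1$ and $w\in\operatorname{dom}\Delta_\Omega$,*

$$\lambda^{3/4}\|w\|_{L^2(\Gamma)}+\|w\|_{H^{3/4}(\Gamma)}\le c\big(\lambda\|w\|+\|(\Delta+\lambda^2)w\|\big).$$

(ii) *Every wave satisfies $\|p\|_{H^{3/4}(\Sigma)}\le c\,\mathcal E(p)$.*

(iii) *The state $y=S(u)$ belongs to $C(H^{3/4}(\Omega))$ and depends continuously on $u\in L^2(\Sigma)$.*

*Proof.* (i) Normalize the bracket on the right to $1$. Take $v$ from Corollary 2.5 with $1/4<b<1/2$. For fixed $\xi'$ and $1\le R\le\lambda$, the set $\{\xi_n:||\xi|-\lambda|\le R\}$ has measure at most $c\sqrt{\lambda R}$. Summing over dyadic $R$, and integrating directly where $|\xi|>2\lambda$, gives

$$\sup_{\xi'}\int_{\mathbb R}(\lambda+|\xi|)^{-2}\langle|\xi|-\lambda\rangle^{-2b}d\xi_n\le c\lambda^{-3/2}.$$

By the Cauchy–Schwarz inequality and rotation, the $L^2$ norm of $v$ on any hyperplane, and hence on $\Gamma$, is at most $c\lambda^{-3/4}$.

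Split $v=v^\flat+v^\sharp$ at frequency $2\lambda$. The same argument bounds the low frequency part $v^\flat$ by $c\lambda^{-3/4}$ in $L^2(\Gamma)$ and by $c\lambda^{1/4}$ in $H^1(\Gamma)$. By interpolation it is bounded in $H^{3/4}(\Gamma)$. The part $v^\sharp$ is bounded in $H^{5/4}(\mathbb R^n)$, and the trace maps this space into $H^{3/4}(\Gamma)$ for Lipschitz boundaries [14, Theorem 3.38].

(ii) Combine (i) with (3.1).

(iii) Let $\zeta$ be a time cutoff equal to $1$ on $[0,T]$. Apply (i), with $\lambda=\langle\tau\rangle$, to the Fourier transform $\hat\zeta(\tau\mp A)\phi$ of $\zeta(t)e^{\pm itA}\phi$. The rapid decay of $\hat\zeta$ gives

$$\int\lambda^{1/2}\big(1+\lambda^{-2}(\lambda^2-s^2)^2\big)|\hat\zeta(\tau\mp s)|^2d\tau\le c\langle s\rangle^{1/2},\qquad s\ge0.$$

By the spectral theorem, $\|e^{\pm itA}\phi\|_{L^2(\Sigma)}\le c\|\langle A\rangle^{1/4}\phi\|$.

Let $B$ be the adjoint of the trace operator. By duality, $\langle A\rangle^{-1/4}\int_0^te^{\mp isA}Bu(s)\,ds$ is continuous in $t$ with values in $L^2(\Omega)$, and is bounded by $c\|u\|_{L^2(\Sigma)}$. The state is the sum of a finite energy solution and $\int_0^tA^{-1}\sin((t-s)A)Bu(s)\,ds$. The constant mode is harmless, and $\operatorname{dom}A^{3/4}=H^{3/4}(\Omega)$. ∎

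### 3.2. Strichartz estimates

Call $(\ell,r)$ *strictly admissible* if

$$2<\ell,r<\infty,\qquad\frac2\ell+\frac{n-1}r<\frac{n-1}2.$$

**THEOREM 3.3.** *Let $C\subset\mathbb R^n$, $n\ge2$, be a polyhedral cone. Let $M=C$ and $d=n$, or $M=\partial C$ and $d=n-1$. For strictly admissible $(\ell,r)$,*

$$\|e^{itA}\phi\|_{L^\ell(\mathbb R;L^r(M))}\le c\|A^\gamma\phi\|,\qquad\gamma=\frac n2-\frac dr-\frac1\ell.$$

For $M=C=\mathbb R^n$ this is the classical estimate [10], which we use. In general we first prove it with a small loss, and then remove the loss by a weak dispersive bound. This is in the spirit of $\varepsilon$-removal [18], with the dyadic decomposition of [10].

For real $\beta\in C_c^\infty((1/2,2))$ put $U_\beta(t)=e^{itA}\beta(A)$. The kernel of $e^{\Delta_C}$ is continuous up to the boundary and bounded by $ce^{-|x-x'|^2/c}$. To see this, flatten the graph, reflect, and use the Nash–Aronson bounds, see [8]. Thus $e^{\Delta_C}$ maps both $L^2(C)$ and $L^r(C)$ into $L^r(M)$. A factor $e^{\Delta_C}$ can be split off $U_\beta$ by replacing $\beta(s)$ with $e^{s^2}\beta(s)$.

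**LEMMA 3.4.** *For strictly admissible $(\ell,r)$, $\varepsilon>0$, and intervals $I$ of length $R\ge1$,*

$$\|U_\beta\phi\|_{L^\ell(I;L^r(C))}\le c_\varepsilon R^\varepsilon\|\phi\|.$$

*Proof.* Assume $I=(0,R)$, $\|\phi\|=1$ and $\varepsilon<1/2$. Put $b=1/2-\varepsilon$. After splitting off $e^{\Delta_C}$, it suffices to bound $U_\beta\phi$ in $L^\ell L^r+L^\ell L^2$.

Choose a Schwartz function $\zeta$ with $\zeta\ge1$ on $[0,1]$ and $\hat\zeta$ supported in $[-1/4,1/4]$. The time Fourier transform $w(\tau)$ of $\zeta(t/R)U_\beta(t)\phi$ vanishes outside $[1/4,9/4]$. It satisfies $N_{\tau^2,1/R}(w(\tau))\le c\|w(\tau)\|$. Theorem 2.1 gives an extension $v$ with the same time frequencies and

$$\iint(1+R|\tau-|\xi||)^{2b}|\hat v|^2\,d\tau\,d\xi\le cR.$$

The part of $v$ with $|\xi|>4$ has $L^2$ norm at most $cR^{1/2-b}$. By Bernstein's inequality in time, the same bound holds in $L^\ell L^2$.

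The remaining part is a constant multiple of

$$\int_{-4}^4e^{it\sigma}e^{it\sqrt{-\Delta_{\mathbb R^n}}}\phi_\sigma\,d\sigma,\qquad\hat\phi_\sigma(\xi)=1_{|\xi|\le4}\,\hat v(|\xi|+\sigma,\xi).$$

Since $\gamma>0$, the classical estimate bounds its $L^\ell L^r$ norm by

$$c\int_{-4}^4\|\phi_\sigma\|\,d\sigma\le cR^{1/2}\Big(\int_{-4}^4(1+R|\sigma|)^{-2b}d\sigma\Big)^{1/2}\le cR^{1/2-b}.\qquad∎$$

**LEMMA 3.5.** *We have $\|U_\beta(t)\|_{L^1(C)\to L^\infty(C)}\le c\langle t\rangle^{-1/5}$.*

*Proof.* By (2.1), $Y=C\cap S^{n-1}$ is a Lipschitz domain in the sphere. Let $\varphi_j$ be a real orthonormal basis of its Laplace eigenfunctions for the given boundary condition, with eigenvalues $\mu_j$. Put $\nu_j=(\mu_j+(n-2)^2/4)^{1/2}$. The heat kernel of $Y$ is at most $cs^{-(n-1)/2}$ at times $s\le1$, see [8]. Hence

$$\sum_{\nu_j\le L}\varphi_j(\theta)^2\le cL^{n-1},\qquad L\ge1. \tag{3.2}$$

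By separation of variables [6], the kernel of $U_\beta(t)$ at $(\varrho\theta,\varrho'\theta')$ is

$$(\varrho\varrho')^{-\frac{n-2}2}\sum_jI_{\nu_j}(t)\varphi_j(\theta)\varphi_j(\theta'),\qquad I_\nu(t)=\int_0^\infty e^{its}\beta(s)J_\nu(s\varrho)J_\nu(s\varrho')\,s\,ds.$$

Assume $\varrho'\le\varrho$ and put $d_\pm=\varrho\pm\varrho'$. The function $I_\nu$ is the convolution of a fixed Schwartz function with the odd function

$$k_\nu(t)=\int_0^\infty\sin(ts)J_\nu(s\varrho)J_\nu(s\varrho')\,ds.$$

Macdonald's formulas [21, §13.46], see also [6], state that $k_\nu(t)=0$ for $0<t<d_-$, and

$$\pi\sqrt{2\varrho\varrho'}\,k_\nu(t)=\begin{cases}\displaystyle\int_0^\vartheta\frac{\cos\nu s\,ds}{\sqrt{\cos s-\cos\vartheta}},&d_-<t<d_+,\\[3mm]\displaystyle\cos(\pi\nu)\int_\vartheta^\infty\frac{e^{-\nu s}\,ds}{\sqrt{\cosh s-\cosh\vartheta}},&t>d_+.\end{cases}$$

Here $(\varrho^2+\varrho'^2-t^2)/(2\varrho\varrho')$ equals $\cos\vartheta$ in the first case and $-\cosh\vartheta$ in the second.

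In the first integral, $\cos s-\cos\vartheta\ge\frac12(\vartheta-s)\sin\vartheta$. Estimate directly where $\vartheta-s\le\langle\nu\rangle^{-1}$, and use the second mean value theorem elsewhere. This gives the bound $c(\langle\nu\rangle\sin\vartheta)^{-1/2}$. In the second integral, $\cosh s-\cosh\vartheta\ge(e^{s-\vartheta}-1)\sinh\vartheta$, which gives $c(\langle\nu\rangle\sinh\vartheta)^{-1/2}$. In both cases,

$$|k_\nu(t)|\le c\langle\nu\rangle^{-1/2}\big|(t^2-d_-^2)(t^2-d_+^2)\big|^{-1/4}.$$

The absolute value of the product is at least $\varrho\varrho'|t|\min_\pm||t|-d_\pm|$. The Cauchy–Schwarz inequality on unit intervals in the convolution therefore yields

$$|I_\nu(t)|\le c\langle\nu\rangle^{-1/2}(\varrho\varrho')^{-1/4}\langle t\rangle^{-1/4}. \tag{3.3}$$

Let $L=e^2\varrho'+1+\log\langle t\rangle$ and $\sigma=(2n-3)/4$. By (3.2) and (3.3), the terms with $\nu_j\le L$ contribute at most $c(L^2/\varrho\varrho')^\sigma\langle t\rangle^{-1/4}$ to the kernel.

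For $\nu>L$ and $s\le2$ we have $|J_\nu(s\varrho')|\le(e\varrho'/\nu)^\nu\le e^{-\nu}$ and $|J_\nu(s\varrho)|\le1$. These terms contribute at most $c(\varrho\varrho')^{-(n-2)/2}e^{-L/2}$. Altogether, the kernel is bounded by

$$c\langle t\rangle^{-1/5}(1+\varrho^{-\sigma})(1+\varrho'^{-\sigma}).$$

Split off $e^{\Delta_C}$ on both sides of $U_\beta$. Since $\sigma<n$, integration against the Gaussian bounds removes the last two factors. ∎

*Proof of Theorem 3.3.* We first bound $U_\beta:L^2(C)\to L^\ell(\mathbb R;L^r(C))$. By duality, it suffices to bound the form

$$\iint\big(U_{\beta^2}(t-t')F(t'),G(t)\big)\,dt'\,dt$$

on $L^{\ell'}L^{r'}$. Decompose the $(t,t')$ plane into dyadic squares $I\times I'$ of side $2^k$, $k\ge0$, in the Whitney manner. At each level, each interval occurs in boundedly many squares, and $\operatorname{dist}(I,I')\ge2^k$ if $k\ge1$. Let $\mathcal B_k$ be the part of the form at level $k$.

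Choose $\theta<1$ so close to $1$ that $(\ell_0,r_0)=(\theta\ell,\theta r)$ is strictly admissible. Since $U_{\beta^2}(t-t')=U_\beta(t)U_\beta(t')^*$ and $\ell_0'<2$, Lemma 3.4 bounds $\mathcal B_k$ on $L^{\ell_0'}L^{r_0'}$ by $c2^{2k\varepsilon}$. Lemma 3.5 bounds it on $L^1L^1$ by $c2^{-k/5}$. By interpolation, its norm on $L^{\ell'}L^{r'}$ is at most

$$c\,2^{k(2\varepsilon\theta-(1-\theta)/5)}.$$

This is summable for small $\varepsilon$.

Splitting off $e^{\Delta_C}$ gives the bound for $M=\partial C$ as well. By dilation,

$$\|e^{itA}\beta(2^{-j}A)\phi\|_{L^\ell L^r(M)}\le c2^{j\gamma}\|\phi\|,\qquad j\in\mathbb Z.$$

Use this for two nearby exponents $r_1<r<r_2$, with corresponding $\gamma_1\ne\gamma_2$. The map $(\phi_j)\mapsto\sum_je^{itA}\beta(2^{-j}A)\phi_j$ is then bounded into $L^\ell L^{r_i}$ for the norm $\sum_j2^{j\gamma_i}\|\phi_j\|$.

Apply real interpolation with second index $2$. The source norm becomes $(\sum_j4^{j\gamma}\|\phi_j\|^2)^{1/2}$, see [1, Theorem 5.6.1]. The target embeds into $L^\ell L^{r,2}\subset L^\ell L^r$, by Minkowski's inequality and $\ell,r\ge2$. Finally, choose $\beta$ with $\sum_j\beta(2^{-j}s)^2=1$ for $s>0$, and set $\phi_j=\beta(2^{-j}A)\phi$. ∎

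**THEOREM 3.6.** *Let $\Omega$ be a Lipschitz polyhedron and $n\ge3$. Let $(M,d)$ be $(\Omega,n)$ or $(\Gamma,n-1)$. If*

$$2<\ell<\infty,\qquad\frac1\ell+\frac dr=\frac{n-2}2,$$

*then every wave satisfies $\|p\|_{L^\ell(L^r(M))}\le c\,\mathcal E(p)$.*

*Proof.* Here $\gamma=1$ and $r<\infty$. Strict admissibility reduces to $\ell>(n+1)/(n-1)$ for $d=n$ and to $\ell>2$ for $d=n-1$, so it holds.

For an adapted cutoff $\chi$, the function $\chi p$ solves the wave equation on a translated polyhedral cone. Its source $\chi g-2\nabla\chi\cdot\nabla p-p\Delta\chi$ is bounded in $L^1(L^2)$ by $c\,\mathcal E(p)$. Apply Theorem 3.3 and Duhamel's formula, and cover $\overline\Omega$ by finitely many sets $\{\chi=1\}$. ∎

## 4. Optimal control problems

The map $u\mapsto-\mathcal G'(S(u))$ is continuous and affine from $L^2(\omega)$ to $L^2(Q)$. The optimal control is characterized by

$$u^*=\max\big(u_a,\min(u_b,q(u^*)/\alpha)\big), \tag{4.1}$$

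see [11, Proposition 2.6].

**THEOREM 4.1.** *Let $\Omega$ be a Lipschitz polyhedron and $n\ge3$. Then $q:L^2(\omega)\to L^{r_*}(\omega)$ is continuous, where*

$$r_*=\frac{2(n+1)}{n-2}\ \text{ for distributed control},\qquad r_*=\frac{2n}{n-2}\ \text{ for Neumann control}.$$

*Proof.* Apply Theorem 3.6 to (1.2) with $\ell=r=2(d+1)/(n-2)$. ∎

For $n=2$, the Sobolev and trace theorems for $H^1(\Omega)$ already give every finite $r$.

**THEOREM 4.2.** *Let $\Omega$ be a Lipschitz polyhedron, $n\ge2$, and $u_a,u_b\in H^{3/4}(\Sigma)$. Then the optimal Neumann control belongs to $H^{3/4}(\Sigma)$.*

*Proof.* Theorem 3.2(ii) gives $q(u^*)\in H^{3/4}(\Sigma)$. Pointwise maxima and minima preserve finiteness of the Slobodeckij seminorms, so (4.1) applies. ∎

By an argument of Ulbrich [20], the exponent $r_*$ yields an order of convergence. We do not claim that this order is optimal.

**COROLLARY 4.3.** *In the setting of Theorem 4.1, suppose that both functions $s=q(u^*)-\alpha u_a$ and $s=q(u^*)-\alpha u_b$ satisfy $|\{0<|s|<\varepsilon\}|\le c\varepsilon$ for all $\varepsilon>0$. Then the semismooth Newton iterates of [11] satisfy*

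$$\|u_{k+1}-u^*\|\le c\|u_k-u^*\|^{3r_*/(2r_*+2)}.$$

*Proof.* Put $r=r_*$, $h=q(u_k)-q(u^*)$ and $\delta=\|h\|_{L^r}\le c\|u_k-u^*\|$. The linearization error for each bound is pointwise at most $|h|1_{\{0<|s|\le|h|\}}$. By the inequalities of Hölder and Chebyshev, its squared $L^2$ norm is at most $\delta^2(c\varepsilon+\varepsilon^{-r}\delta^r)^{1-2/r}$. Take $\varepsilon=\delta^{r/(r+1)}$. The generalized derivatives have uniformly bounded inverses on $L^2(\omega)$ by [11, Lemma 2.9], which proves the claim. ∎

## 5. Examples

Throughout this section, $\mathcal G(y)=\frac12\|y-y_d\|^2_{L^2(Q)}$.

### 5.1. Example 1: Waves along a face

The mechanism here is the one familiar from the half-space [13].

**PROPOSITION 5.1.** *Let $\Omega$ be any Lipschitz polyhedron with $n\geq2$. Let $\alpha>0$, and let $u_a<0<u_b$ be constants. There is $y_d\in L^2(Q)$ for which the optimal Neumann control lies in no $H^s(\Sigma)$ with $s>3/4$. Moreover, $S$ does not map $L^2(\Sigma)$ into $L^2(H^s(\Omega))$ for any $s>3/4$.*

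*Proof.* Choose coordinates in which $\Omega$ agrees with $\{x_n>0\}$ near $0$. Take a nonnegative, nonzero $\zeta\in C_c^\infty(0,T)$, and cutoffs $\chi,\chi_1$ of small support which equal $1$ near $0$. For $\lambda\ge1$ put

$$p_\lambda=\zeta(t)\chi(x')\chi_1(\sqrt\lambda\,x_n)\cos\lambda(t-x_1).$$

Then $\partial_np_\lambda=0$, and

$$\Box p_\lambda=a_\lambda\cos\lambda(t-x_1)+\tilde a_\lambda\sin\lambda(t-x_1). \tag{5.1}$$

Both amplitudes and their $x_1$ derivatives are $O(\lambda)$ on a set of measure $O(\lambda^{-1/2})$ and vanish elsewhere. Their $L^2(Q)$ norms are thus $O(\lambda^{3/4})$.

It follows that

$$p=\varepsilon\sum_{j\ge1}j^{-2}2^{-3j/4}p_{2^j}$$

solves (1.2) with some $g\in L^2(Q)$. For small $\varepsilon>0$, the control $u=p|_\Sigma/\alpha$ lies strictly between the bounds. Set $y_d=S(u)+g$. Then $q(u)=\alpha u$, so $u$ is optimal.

For large $j$, the time Fourier transform satisfies $\|\hat u(2^j)\|_{L^2(\Gamma)}\ge c^{-1}j^{-2}2^{-3j/4}$, because $\hat\zeta(0)>0$ and all other frequencies contribute $O(2^{-2j})$. A compactly supported function in $H^s(\mathbb R;L^2(\Gamma))$ has Fourier transform $O(\langle\tau\rangle^{-s})$. Hence $s\le3/4$.

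For the last assertion we may assume zero data and $s\le1$. If it failed, $S$ would be bounded by the closed graph theorem. Let $y=S(p_\lambda|_\Sigma)$. Use Green's formula, integration by parts in $x_1$ in (5.1), and interpolation between $s=0$ and $s=1$. This gives

$$\|p_\lambda\|^2_{L^2(\Sigma)}=(y,\Box p_\lambda)_Q\le c\lambda^{3/4-s}\|y\|_{L^2(H^s)}\le c\lambda^{3/4-s}.$$

The left side has a positive limit as $\lambda\to\infty$, a contradiction. ∎

### 5.2. Example 2: Focusing waves

**PROPOSITION 5.2.** *Let $\Omega$ be any Lipschitz polyhedron with $n\ge3$, and consider either control action. For all $y_d$ outside a meager subset of $L^2(Q)$, the function $q(0)$ lies in no $L^r(\omega)$ with $r>r_*$.*

*Proof.* Let $\Phi$ solve the free wave equation with data $(\phi,0)$, where $\phi\in C_c^\infty(\mathbb R^n)$ is radial and $\phi(0)\ne0$. Choose $x_0\in\Omega$ for distributed control, and $x_0$ inside a face for Neumann control. Let $\zeta$ be a cutoff of small support, equal to $1$ near $t_0=T/2$. Put

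$$p_\lambda=\zeta(t)\lambda^{(n-2)/2}\Phi\big(\lambda(t-t_0),\lambda(x-x_0)\big). \tag{5.2}$$

For large $\lambda$, finite propagation speed and radial symmetry give the boundary condition. By energy conservation, $\Box p_\lambda$ is bounded in $L^2(Q)$. On the other hand,

$$\|p_\lambda\|_{L^r(\omega)}\ge c^{-1}\lambda^{(n-2)/2-(d+1)/r}\to\infty\qquad\text{for }r>r_*.$$

Thus the sets $\{g:\|p\|_{L^r(\omega)}\le k\}$, with $p$ from (1.2), contain no ball about $0$. They are closed, convex and symmetric, hence nowhere dense. Take their union over $k\in\mathbb N$ and rational $r>r_*$, and recall that $q(0)$ corresponds to $g=y_d-S(0)$. ∎

This concerns the affine operator $q$, as it appears in [11, Assumption 2.7]. Its linear part may be more regular.

### 5.3. Example 3: Diffraction at a corner

**PROPOSITION 5.3.** *Let $\Omega\subset\mathbb R^2$ be a polygon with an interior angle $\pi/\nu$, $\nu\notin\mathbb N$. For the Neumann condition, the conclusion of Theorem 3.1 fails for every $b>1/2$.*

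*Proof.* Assume that it holds with $1/2<b\le1$. Let the corner be $x_0=0$, with wedge $C=\{0<\theta<\pi/\nu\}$. Let $\Phi$ be the Neumann solution on $C$ with data $(0,\phi)$. Here $\phi=\phi_0(\varrho)\cos\nu\theta$, and $\phi_0\in C_c^\infty(0,1)$ is nonnegative and nonzero.

For large $\lambda$, formula (5.2) defines waves in $\Omega$ with bounded $\mathcal E(p_\lambda)$. Let $v_\lambda$ be extensions bounded in $X^{1,b}$, and put $V_\lambda(t,x)=v_\lambda(t_0+t/\lambda,x/\lambda)$. Since $b>1/2$, the functions $\partial_tV_\lambda$ are bounded in $L^\infty(\mathbb R;L^2(\mathbb R^2))$. Since $\Box$ maps $X^{1,b}$ into $H^{b-1}(\mathbb R^3)$, scaling gives

$$|\langle\Box V_\lambda,\psi\rangle|\le c_\psi\lambda^{1/2-b}\to0$$

for every test function $\psi$. A weak-* limit $Z$ of $\partial_tV_\lambda$ is therefore a free wave which equals $\cos(tA)\phi$ on $\mathbb R\times C$.

Take a nonnegative, nonzero $\beta\in C_c^\infty((1/2,2))$, and let $\varphi$ have Fourier transform $\beta(|\tau|)$. The function $z=\int\varphi(t)Z(t)\,dt$ is smooth on $\mathbb R^2$, because $\Delta^kz=\int\varphi^{(2k)}Z\,dt\in L^2$ for all $k$. On $C$ it equals $\beta(A)\phi$.

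The Bessel representation in Lemma 3.5, together with $J_\nu>0$ on $(0,2]$, shows that $\beta(A)\phi\sim a\varrho^\nu$ as $\varrho\to0$ along $\theta=0$, with $a>0$. Since $\nu$ is not an integer, this contradicts the smoothness of $z$. ∎

The borderline case $b=1/2$ is left open. It is not needed for the results of Section 4.
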